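# Tight Query Complexity of Finite-Sum Bilevel Selection with Fixed-Rank Conformal Losses and Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function $h$ over the minimizers of a sum of $m$ nondifferentiable convex functions on a polytope in $[-1,1]^n$. For strongly convex $h$, the incremental method of Amini and Yousefian converges to the selected solution, but without a rate for the distance. Later published rates assume an error bound. We assume structure in the data instead. Each component depends on at most $d$ known integer linear forms, the sum and the polytope are *conformal* to a set of integer vectors, and all these integers are at most $B$ in absolute value. This covers arbitrary convex losses of integer linear predictors, as well as multiclass logistic and hinge losses.

Given $h$ and the polytope, our deterministic method finds a point within $\epsilon$ of the lower level solution set, with absolute upper level error $O(\epsilon)$. It makes $O(md^3(\ln(m/\epsilon)+n\ln(2nB)))$ exact first-order queries to single components, however flat or badly scaled the losses are. Every randomized method needs $\Omega(md(\ln(1/\epsilon)+n\ln(nB)))$ queries when $m\ge2$, $n\ge3d$, $B\ge256$ and $\epsilon\le1/4$. In this range the bounds match for fixed $d$, provided $m\le(nB)^n/\epsilon$. Only queries are counted.

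## I. Introduction

The subject of this paper is the selection problem
$$
\text{minimize } h(x)\quad\text{subject to}\quad x\in X^*\triangleq\arg\min_{y\in X}f(y),\qquad f\triangleq\sum_{i=1}^m f_i, \tag{$P_f^h$}
$$
where agent $i$ holds the component $f_i$. Let $x_h^*$ be a solution and $h^*=h(x_h^*)$. Amini and Yousefian [1] developed an iterative regularized incremental subgradient method (IR-IG) for this problem. They proved a rate for $f$, but only asymptotic convergence to $x_h^*$. We ask how many questions the agents must answer before $x_h^*$ itself is known to a given accuracy.

Some structure is necessary for this number to be finite [19]. Ours is described by a finite set $\mathcal A\subset\mathbb Z^n$ that contains the unit vectors.

**Definition 1.** Vectors $u,v\in\mathbb R^n$ are *aligned* if $(a^Tu)(a^Tv)\ge0$ for all $a\in\mathcal A$. A convex function $f:\mathbb R^n\to\mathbb R$ is *conformal* if, for all $x$ and all aligned $u,v$,
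$$
f(x+u)+f(x+v)\le f(x)+f(x+u+v). \tag{1}
$$

**Assumption 1 (Problem properties).**

- (a) $X\subset[-R,R]^n$, with $R\ge1$, is a nonempty polytope. It is defined by inequalities with normals in $\pm\mathcal A$ and real right-hand sides.
- (b) $f_i(x)=\varphi_i(A_ix)$, where $A_i\in\mathbb Z^{d_i\times n}$ has rank $d_i\le d\le n$, and $\varphi_i:\mathbb R^{d_i}\to\mathbb R$ is convex and possibly nondifferentiable.
- (c) $f$ is conformal. The entries of the matrices $A_i$ and of the vectors in $\mathcal A$ are at most $B$ in absolute value.
- (d) $h:\mathbb R^n\to\mathbb R$ is convex, with Lipschitz constant $C_h$ on $X$.

A coordinator knows $X$, $h$ and the matrices $A_i$. A *query* sends a point $t\in\mathbb R^{d_i}$ to one agent, who returns $\varphi_i(t)$ and a subgradient. This is equivalent to one first-order call to $f_i$ on $\mathbb R^n$. Answers and arithmetic are exact.

Let $\Delta\ge1$ be such that every line obtained by intersecting hyperplanes $a^\perp$, $a\in\mathcal A$, is spanned by an integer vector of norm at most $\Delta$. By Cramer's rule and Hadamard's inequality, $\Delta=(B\sqrt n)^{n-1}$ is always admissible.

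### A. Example problems

Inequality (1) is preserved by nonnegative combinations and pointwise limits. It holds for a $C^2$ function whose Hessian lies everywhere in the cone generated by $\{aa^T:a\in\mathcal A\}$, because
$$
f(x+u+v)-f(x+u)-f(x+v)+f(x)=\int_0^1\!\!\int_0^1u^T\nabla^2f(x+\sigma u+\tau v)\,v\,d\sigma\,d\tau. \tag{2}
$$

**(i) Empirical risk minimization.** For every convex $\varphi:\mathbb R\to\mathbb R$ and $a\in\mathcal A$, the function $\varphi(a^Tx)$ is conformal, since the increments of $\varphi$ are nondecreasing. So arbitrary convex losses with real labels and integer features are covered, with $d=1$. Rational features can be rescaled. An example is hinge loss text classification with elastic net selection, as in [1], restricted to a box. The loss $\varphi(t)=\int_0^{|t|}e^{-1/u}du$, which has no Hölderian error bound, is also allowed.

**(ii) Multiclass losses and constraint penalties.** The Hessian of $\ln\sum_j\exp(a_j^Tx+b_j)$ is a nonnegative combination of the matrices $(a_j-a_k)(a_j-a_k)^T$. This function is therefore conformal when the differences $a_j-a_k$ lie in $\mathcal A$. By scaling and passing to the limit, so is $\max_j(a_j^Tx+b_j)$. This covers logistic and hinge losses with $d$ classes. It also covers penalties $\max\{0,q_i(x)\}$, where $q_i$ is a maximum of $d$ affine functions with integer slopes.

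**(iii) Problems on graphs.** If $X$ is a box and each $f_i$ is a convex function of one coordinate or of one difference $x_j-x_k$, then $d=B=1$ and $\Delta=\sqrt n$.

**Table I.** Comparison of guarantees. Rows 1–3 display only the dependence on $\epsilon$.

| Paper | Setting | Guarantee | Queries per component |
|---|---|---|---|
| [1] | bilevel, strongly convex $h$ | $f-f^*\le\epsilon$; distance asymptotic | $O(\epsilon^{-2-\delta})$, any $\delta>0$ |
| [19] | bilevel | $f-f^*\le\epsilon$, $h-h^*\le\epsilon$ | $\tilde O(\epsilon^{-2})$ |
| [6] | bilevel, error bound of order $\alpha$ | $f-f^*$ and $\lvert h-h^*\rvert$ are $O(\epsilon)$ | $O(\epsilon^{-2\alpha})$ |
| [10] | one level, separable | distance to $X^*$ | polynomial in the size, $\ln\frac1\epsilon$ and the largest subdeterminant |
| [7] | one level, $d$ coordinates per component | relative value gap | $O(d\ln\frac{md}\epsilon)$ on average |
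| **This work** | bilevel, Assumption 1, $R=1$ | distance to $X^*$ and $\lvert h-h^*\rvert$ | $O(d^3(\ln\frac m\epsilon+n\ln 2nB))$ on average |

### B. Existing methods

**(i) Methods for weak optimality.** Kaushik and Yousefian [12] bound both $f-f^*$ and $h-h^*$ from above, and Zhang et al. [19] obtain nearly optimal bounds of this type. Such points can be far from $X^*$, with $h$ far below $h^*$. It is also shown in [19] that zero-respecting methods have no dimension-free guarantee for $|h-h^*|$.

**(ii) Regularization under error bounds.** If $f-f^*$ dominates a multiple of a power of the distance to $X^*$, absolute guarantees follow [6], [18]. They depend on that power and that multiple. Similarly, exact regularization [8] depends on a threshold that varies with the instance.

**(iii) Proximity and lattice methods.** Hochbaum and Shanthikumar [10] locate a minimizer of a separable convex program without an error bound. Their complexity is polynomial in the largest subdeterminant, rather than in its logarithm. Grötschel, Lovász and Schrijver [9] and Jiang [11] combine cutting planes with lattice dimension reduction when the solution set is a rational polyhedron. Our minimizers need not be rational.

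**(iv) Decomposable minimization.** Dong et al. [7] keep inner and outer models of each component, and obtain a query bound that is nearly linear in $\sum_id_i$. Their guarantee concerns the value of $f$. Under Assumption 1, no fixed accuracy in value controls the distance to $X^*$, since one term can be arbitrarily lighter than another.

### C. Main contributions

Under Assumption 1, we obtain absolute accuracy at both levels with
$$
O\big(md^3(\ln(mR/\epsilon)+n\ln(2nB))\big)
$$
queries (Theorem 2). For fixed $d$, each additional digit of the solution costs a constant number of queries per agent on average. The constant is independent of the dimension, the number of agents and the losses. In Example (iii), the whole cost is $O(m\ln(2mnR/\epsilon))$.

The main step is Lemma 1. From $2d+1$ queries, it extracts a guaranteed decrease of one agent's partition function, regardless of the scale of that agent's loss.

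We also prove a lower bound of order $md(\ln(1/\epsilon)+n\ln(nB))$ for all randomized methods, when $m\ge2$, $n\ge3d$, $B\ge256$ and $\epsilon\le1/4$ (Theorem 3). It holds for smooth components. It therefore applies to the aggregated and variance-reduced schemes that [1, Remark 1] proposes to study. We know of no published result giving either bound.

**Remark 1.** Several ingredients come from earlier work. Inner linearization is classical [4], and models for individual components appear in [7]. We also use exponential weights [3], exact regularization [8], lattice dimension reduction [9], [11], and conformal decomposition with superadditivity [10], [14], [17]. The lower bound draws on nested boxes [15], string guessing [5], additive secret sharing and symmetrization [20].

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $e_j$ is the $j$th unit vector. Pairs of reals are ordered lexicographically. We write $x\preceq y$ if $(f(x),h(x))\le(f(y),h(y))$, and $x\prec y$ if the inequality is strict. Integrals over a convex set use Lebesgue measure on its affine hull. A point has measure one, and the zero lattice has determinant one. Constants in the $O(\cdot)$ query bounds proved here are absolute.

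Section II describes the method. Section III proves that its output is accurate, and Section IV counts its queries. Section V gives the lower bound, and Section VI concludes.

## II. Algorithm outline

Marginals of log-concave functions are log-concave [16]. There is also an absolute constant $c_0\in(0,1]$ such that every real log-concave random variable $\zeta$ with mean $0$ and variance $1$ satisfies
$$
\mathbb E|\zeta|\ge c_0,\qquad \mathbb E\big[\zeta^2e^{c_0|\zeta|}\big]\le1/c_0. \tag{3}
$$
Indeed, its density is at most $1$ and $\Pr(|\zeta|>t)\le e^{1-t}$ [13, Sec. 5]. We fix
$$
r\triangleq c_0/4,\qquad \theta\triangleq c_0r^2/(10d),\qquad \rho\triangleq2nBR.
$$

**State.** For each agent, the coordinator keeps a subspace $V_i\subset\mathbb R^{d_i}$ spanned by integer vectors, a section $Y_i$ of $[-\rho,\rho]^{d_i}$ by a translate of $V_i$, and a continuous convex function $G_i$ on $Y_i$. The current feasible set is
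$$
C\triangleq\{x\in X:A_ix\in Y_i\text{ for all }i\}.
$$
It will always be nonempty. Since $A_iX$ lies in the interior of the cube, $\dim Y_i=\dim V_i$.

**Refreshing an agent.** Let $p_i$ be the probability density on $Y_i$ proportional to $e^{-G_i}$. Choose affine coordinates on the affine hull of $Y_i$ in which $p_i$ has mean zero and identity covariance. In these coordinates, let $Q_i=\{0,\pm re_1,\dots,\pm re_{\dim V_i}\}$. Query every $q\in Q_i$ to obtain an affine minorant $u_{i,q}$ of $\varphi_i$ that is exact at $q$. Set a counter $\alpha_i$ to zero.

The objects $p_i$, $Q_i$ and $u_{i,q}$ stay fixed until the next refresh of agent $i$. We call this period an *epoch*.

**Certificates.** Let $\varphi_i^+$ be the largest convex function that agrees with $\varphi_i$ at all points queried so far. It is polyhedral, equals $+\infty$ outside their convex hull, and satisfies $\varphi_i^+\ge\varphi_i$. Put $f^+(x)=\sum_i\varphi_i^+(A_ix)$, and let $y$ minimize $(f^+,h)$ lexicographically over $C$.

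The point $y$ minimizes $f^+ +\lambda h$ over $C$ for $\lambda=0$. It also does so for all small $\lambda>0$, because convex regularization of a linear program is exact [8]. For any such $\lambda$, polyhedral subdifferential calculus [17, Thms. 23.8, 23.9] gives affine functions $\ell_i\le\varphi_i^+$, exact at $A_iy$, with
$$
\sum_i\ell_i(A_ix)+\lambda h(x)\ge f^+(y)+\lambda h(y)\qquad\text{for all }x\in C. \tag{4}
$$
We call $(\ell_i)$ a *$\lambda$-certificate*. Given one, define
$$
g_i\triangleq\max_{q\in Q_i}u_{i,q}-\ell_i\ \text{ on }Y_i,\qquad \kappa_i\triangleq\mathbb E_{p_i}g_i. \tag{5}
$$
Lemma 1 will show that $\kappa_i\ge0$.

**Localization sets.** Given a resolution $s>0$, the current state determines
$$
\underline G_i\triangleq\min_{Y_i}G_i,\qquad L\triangleq1-\sum_i\underline G_i,\qquad P_i\triangleq\{t\in Y_i:G_i(t)\le\underline G_i+L\},
$$
$$
V_i'\triangleq\operatorname{span}\{v\in\mathbb Z^{d_i}:sv\in P_i-P_i\}\subset V_i.
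$$

---

**Algorithm 1** (Regularized exponential weights)

**Initialization:** Choose $x_0\in X$ and $s\in(0,1]$. For each $i$, set $V_i=\mathbb R^{d_i}$, $Y_i=[-\rho,\rho]^{d_i}$ and $G_i=0$, query $\varphi_i$ at $A_ix_0$, and refresh agent $i$.

**Repeat** the following round:

1. Compute a lexicographic minimizer $y$ of $(f^+,h)$ over $C$.
2. Compute (5) from a $0$-certificate. If all $\kappa_i=0$, recompute (5) from a $\lambda$-certificate with $\lambda>0$. If again all $\kappa_i=0$, **return** $\hat x=y$.
3. Let $\gamma=\min\{(\theta-\alpha_i)/\kappa_i:\kappa_i>0\}$. For all $i$, set $G_i:=G_i+\gamma g_i$ and $\alpha_i:=\alpha_i+\gamma\kappa_i$.
4. While $V_i'\ne V_i$ for some $i$, *slice* agent $i$: set $V_i:=V_i'$ and $Y_i:=Y_i\cap(A_iy+V_i)$, and recompute the localization sets.
5. Refresh each agent that was sliced or has $\alpha_i=\theta$.

---

After initialization, only Step 5 makes queries. Slicing keeps $y$ in $C$, so $f^+$ is always finite somewhere on $C$.

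## III. Convergence analysis

We first describe what happens to one agent during one epoch.

**Lemma 1 (Progress in an epoch).** Fix an agent and an epoch, and omit the index $i$.

- (a) Every $g$ in (5) has $\kappa\ge0$. If $\kappa=0$, then $g=0$ on $Y$.
- (b) Let $D$ be the sum of the terms $\gamma g$ added to $G$ so far in the epoch, so that $\mathbb E_pD=\alpha\le\theta$. Then $\mathbb E_pe^{-D}\le1-\alpha/2$.

*Proof.* Let $k=\dim V$. If $k=0$, then $Y=\{Ay\}$ has been queried, so $g=0$. Suppose $k\ge1$, and let $z\sim p$ in the coordinates chosen at the refresh.

Put $v_q=u_q-\ell$. Since $\ell(q)\le\varphi(q)=u_q(q)$ and all $u_q$ are minorants of $\varphi$,
$$
v_q(q)\ge0,\qquad (v_q-v_0)(q)\ge0,\qquad (v_q-v_0)(0)\le0.
$$
Let $b=\nabla v_0$ and $w_q=\nabla v_q-b$. The last two inequalities give
$$
w_q^Tz-r\|w_q\|\le(v_q-v_0)(z)\le w_q^Tz\qquad\text{for all }z. \tag{6}
$$
By (3), $\mathbb E(w_q^Tz)_+\ge2r\|w_q\|$. Since $g-v_0\ge(v_q-v_0)_+$, it follows that
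$$
\kappa-v_0(0)=\mathbb E(g-v_0)\ge r\|w_q\|. \tag{7}
$$
Thus $0\le v_0(0)\le\kappa$ and $\|w_q\|\le\kappa/r$. Next, (6) and (7) yield
$$
0\le v_q(q)\le v_0(0)+b^Tq+r\|w_q\|\le\kappa+b^Tq.
$$
Taking $q=\pm re_j$ shows that $|b_j|\le\kappa/r$ for each $j$.

We have $g\ge v_0$ and $|g|\le\kappa+|b^Tz|+\max_q|w_q^Tz|$. Bounding the squared maximum by the sum of squares, we obtain
$$
g(z)\ge b^Tz,\qquad \|b\|\le\frac{\sqrt d\,\kappa}r,\qquad (\mathbb Eg^2)^{1/2}\le\kappa+\frac{(1+\sqrt2)\sqrt d\,\kappa}{r}\le\frac{3\sqrt d\,\kappa}r. \tag{8}
$$
This proves (a).

Summing (8) over the epoch gives $D(z)\ge\bar b^Tz$ for some $\bar b$ with $\|\bar b\|\le\sqrt d\,\alpha/r\le c_0$. The triangle inequality gives $\mathbb ED^2\le9d\alpha^2/r^2$. Treating the cases $D\ge0$ and $D<0$ separately,
$$
e^{-D}\le1-D+\tfrac12D^2+\tfrac12(\bar b^Tz)^2e^{|\bar b^Tz|}.
$$
By (3), $\mathbb Ee^{-D}\le1-\alpha+5d\alpha^2/(c_0r^2)\le1-\alpha/2$. ∎

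The pair $(f^+(y),h(y))$ computed in the latest Step 1 is called the *record*. It never increases, since $f^+$ can only decrease and $y$ remains in $C$. Hence the set
$$
S\triangleq\{x\in C:(f(x),h(x))\le\text{record}\}
$$
can only shrink. It contains the current $y$, because $f\le f^+$.

**Lemma 2 (Localization).** Let Assumption 1 hold.

- (a) At all times, $\sum_iG_i(A_ix)\le0$ for all $x\in S$. Consequently, $L\ge1$ and $A_iS\subset P_i$ for all $i$.
- (b) If the algorithm returns $\hat x$, then no point $x$ of the final set $C$ satisfies $x\prec\hat x$.

*Proof.* Since $g_i\le\varphi_i-\ell_i$, inequality (4) gives
$$
\sum_ig_i(A_ix)\le f(x)-f^+(y)+\lambda\big(h(x)-h(y)\big)\qquad\text{for all }x\in C. \tag{9}
$$
For $\lambda=0$, the right-hand side is nonpositive on $S$.

A positive $\lambda$ is used only when the $0$-certificate gave $g_i=0$ for all $i$, by Lemma 1(a). In that case, (9) with $\lambda=0$ shows that $\min_Cf=f^+(y)=f(y)$. Every $x\in S$ then has $f(x)=f^+(y)$ and $h(x)\le h(y)$. So the right-hand side of (9) is again nonpositive on $S$.

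The first claim of (a) follows by induction. Taking $x=y$ gives $L\ge1$. For $x\in S$,
$$
G_i(A_ix)\le-\sum_{j\ne i}\underline G_j<\underline G_i+L.
$$

At termination, the left-hand side of (9) vanishes both for $\lambda=0$ and for some $\lambda>0$. Hence $\hat x$ minimizes both $f$ and $f+\lambda h$ over $C$, which proves (b). ∎

Conformality enters only through the next lemma.

**Lemma 3 (Integer descent directions).** Let Assumption 1 hold, $x\in X$ and $x^*\in X^*$. Then $x^*-x=\sum_j\beta_j\nu_j$ with at most $n$ terms, where $\beta_j>0$, $\nu_j\in\mathbb Z^n\setminus\{0\}$ and $\|\nu_j\|\le\Delta$. Moreover, every $u=\sum_j\beta_j'\nu_j$ with $0\le\beta_j'\le\beta_j$ satisfies
$$
x+u\in X,\qquad f(x+u)\le f(x).
$$
If $x^*$ is the point of $X^*$ nearest to $x$ and $u\ne0$, the inequality is strict.

*Proof.* Let $w=x^*-x$. Consider the cone of vectors $u$ such that, for each $a\in\mathcal A$, the number $a^Tu$ is zero or has the sign of $a^Tw$. This cone is polyhedral. It is pointed because $\mathcal A$ contains the unit vectors. Its extreme rays lie on lines cut out by hyperplanes $a^\perp$, so Carathéodory's theorem gives the decomposition.

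Both $u$ and $w-u$ belong to the cone, so they are aligned. Hence $a^T(x+u)$ and $a^T(x^*-u)$ lie between $a^Tx$ and $a^Tx^*$ for each $a\in\mathcal A$. Both points are therefore in $X$, and (1) gives
$$
f(x+u)-f(x)\le f(x^*)-f(x^*-u)\le0.
$$
Alignment also implies $u^T(w-u)\ge0$, so $\|w-u\|<\|w\|$ when $u\ne0$. If $x^*$ is nearest to $x$, then $x^*-u\notin X^*$, and the last inequality is strict. ∎

**Theorem 1 (Accuracy of $\hat x$).** Let Assumption 1 hold and put $\delta=n\Delta s$. Any output $\hat x$ of Algorithm 1 lies in $X$ and satisfies
$$
\operatorname{dist}(\hat x,X^*)\le\delta,\qquad |h(\hat x)-h^*|\le C_h\delta.
$$
If $h$ is strongly convex with parameter $\mu_h$, then $\|\hat x-x_h^*\|\le\delta+2\sqrt{C_h\delta/\mu_h}$.

*Proof.* We begin with a claim.

*Claim.* There are no $J\subset\mathbb Z^n$ and $x\in X\cap(\hat x+\operatorname{span}J)$ such that $x\prec\hat x$ and, for every $\nu\in J$, both $x-s\nu\in X$ and $x-s\nu\preceq\hat x$.

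Suppose that such $J$ and $x$ exist. Since $S$ only shrinks, $\hat x\in S$ at all times. In particular,
$$
C=\{x'\in X:A_i(x'-\hat x)\in V_i\text{ for all }i\}
$$
at all times. We show that $A_iJ\subset V_i$ for all $i$ throughout the run.

This holds initially. If it holds just before a slice, then $x$ and all the points $x-s\nu$ are in $C$, and hence in $S$. Lemma 2(a) gives $sA_i\nu\in P_i-P_i$. Since $A_i\nu$ is an integer vector, it lies in $V_i'$, so the property survives the slice. Thus $x$ belongs to the final set $C$, contradicting Lemma 2(b). The claim is proved.

Apply Lemma 3 to $\hat x$ and its nearest point $x^*\in X^*$. If some $\beta_j\ge s$, then $J=\{\nu_j\}$ and $x=\hat x+s\nu_j$ contradict the claim. Hence $\|\hat x-x^*\|\le\delta$. This also gives $h(\hat x)\ge h(x^*)-C_h\delta\ge h^*-C_h\delta$.

Next apply Lemma 3 to $\hat x$ and $x_h^*$. Put
$$
J=\{\nu_j:\beta_j\ge s\},\qquad x=\hat x+\sum_{\beta_j\ge s}\beta_j\nu_j.
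$$
The points $x$ and $x-s\nu$, $\nu\in J$, lie in $X$, have $f$-value at most $f(\hat x)$, and are within $\delta$ of $x_h^*$. If $h(\hat x)>h^*+C_h\delta$, they all strictly precede $\hat x$, contradicting the claim.

Finally, strong convexity and the optimality of $x_h^*$ over $X^*$ give
$$
\tfrac{\mu_h}2\|x^*-x_h^*\|^2\le h(x^*)-h^*\le2C_h\delta.
$$
The last assertion follows from the triangle inequality. ∎

## IV. Rate analysis

We count queries with the potential
$$
\Psi\triangleq\sum_{i=1}^m\ln\frac{Z_i}{\det\Lambda_i},\qquad Z_i\triangleq\int_{Y_i}e^{-G_i},\qquad \Lambda_i\triangleq\mathbb Z^{d_i}\cap V_i.
$$
Lemma 1 shows that epochs decrease $\Psi$. It remains to bound $\Psi$ from below and to control the effect of slicing.

**Lemma 4 (Volume of level sets).** At the start of a round, let $K_i=\{t\in Y_i:G_i(t)\le\underline G_i+1\}$. Let $W\subset V_i$ be a subspace of codimension $j$ spanned by integer vectors, and let $\Pi$ be the orthogonal projection onto $V_i\cap W^\perp$. Then
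$$
\operatorname{vol}_j(\Pi K_i)\ge\Big(\frac s{dL}\Big)^j\frac{\det\Lambda_i}{\det(\Lambda_i\cap W)}. \tag{10}
$$
In particular, at the start of every round,
$$
\Psi\ge L-1-m-md\ln(dL/s). \tag{11}
$$

*Proof.* At the start of a round, $V_i'=V_i$. Since $G_i$ is convex and $L\ge1$, the set $K_i$ contains a translate of $P_i/L$. So $\Pi K_i-\Pi K_i$ contains $j$ linearly independent vectors of the lattice $(s/L)\Pi\Lambda_i$. The determinant of $\Pi\Lambda_i$ is $\det\Lambda_i/\det(\Lambda_i\cap W)$.

A compact convex set $K\subset\mathbb R^j$ with $v_1,\dots,v_j\in K-K$ has volume at least $|\det(v_1,\dots,v_j)|/j!$. To see this, note that the length of a chord parallel to $v_1$ is a concave function on the projection of $K$ onto $v_1^\perp$, with maximum at least $\|v_1\|$. Its average is therefore at least $\|v_1\|/j$, and induction applies. Since $j!\le d^j$, we obtain (10).

For (11), take $W=\{0\}$ and use $Z_i\ge e^{-\underline G_i-1}\operatorname{vol}(K_i)$. ∎

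**Lemma 5 (Cost of slicing).** Suppose Step 4 of a round lowers $\dim V_i$ by $j\ge1$ in total. Then it increases $\ln(Z_i/\det\Lambda_i)$ by at most $j(5d+\ln(dL/s))$, where $L$ is taken at the start of the round.

*Proof.* Omit the index $i$. Let $k=\dim V$ before slicing, and let $W$ be the subspace afterwards. All slices in the round pass through $Ay$, so the new domain is $Y\cap(Ay+W)$. Take $K$ and $\Pi$ from Lemma 4.

Let $G$ and $\tilde G$ be the functions before and after Step 3. Let $\pi$ and $\tilde\pi$ be the marginals under $\Pi$ of the probability densities proportional to $e^{-G}$ and $e^{-\tilde G}$ on $Y$. We define them pointwise by integration over fibers. Slicing multiplies $Z$ by $\tilde\pi(z_0)$, where $z_0=\Pi Ay$.

We first bound $\pi$. For $t\in Y$ and $t'\in K$, convexity gives $G((t+t')/2)\le G(t)+1/2$. Integrating over the fiber $\Pi t=z$ gives
$$
\pi\big((z+\Pi t')/2\big)\ge2^{-(k-j)}e^{-1/2}\pi(z).
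$$
The points $(z+\Pi t')/2$ fill a set of volume $2^{-j}\operatorname{vol}_j(\Pi K)$. Since $\int\pi=1$,
$$
\sup\pi\le2^{k+1}/\operatorname{vol}_j(\Pi K). \tag{12}
$$

We now compare $\tilde\pi$ with $\pi$. Let $D$ and $\tilde D$ be the sums accumulated in the current epoch before and after Step 3. The Cauchy–Schwarz inequality on fibers, Jensen's inequality and Lemma 1(b) give
$$
\int\sqrt{\pi\tilde\pi}\ \ge\ \frac{\mathbb E_pe^{-(D+\tilde D)/2}}{(\mathbb E_pe^{-D}\,\mathbb E_pe^{-\tilde D})^{1/2}}\ \ge\ e^{-\theta}\ \ge\ \frac12 .
$$
By log-concavity, $\tilde\pi((z+z_0)/2)\ge\sqrt{\tilde\pi(z)\tilde\pi(z_0)}$. Integrating over $z$ yields
$$
2^j\ge\sqrt{\tilde\pi(z_0)}\int\sqrt{\tilde\pi}\ge\tfrac12\sqrt{\tilde\pi(z_0)/\sup\pi}.
$$
Combining this with (10) and (12), slicing multiplies $Z/\det\Lambda$ by at most $2^{k+2j+3}(dL/s)^j$. Finally, $(k+2j+3)\ln2\le5d$. ∎

**Theorem 2 (A query bound for Algorithm 1).** Let Assumption 1 hold, let $0<\epsilon\le1$, and take $s=\epsilon/(n\Delta)$. Then:

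- (a) Algorithm 1 terminates after
$$
O\big(md^3\,(d+\ln(2mnBR\Delta/\epsilon))\big)
$$
queries and rounds. For $\Delta=(B\sqrt n)^{n-1}$, this is $O(md^3(\ln(mR/\epsilon)+n\ln(2nB)))$.
- (b) Its output satisfies $\operatorname{dist}(\hat x,X^*)\le\epsilon$ and $|h(\hat x)-h^*|\le C_h\epsilon$.
- (c) If $h$ is $\mu_h$-strongly convex, replacing $\epsilon$ by $\min\{\epsilon/2,\mu_h\epsilon^2/(16C_h)\}$ in the choice of $s$ and in (a) gives $\|\hat x-x_h^*\|\le\epsilon$.

*Proof.* Parts (b) and (c) follow from Theorem 1, so it suffices to prove (a).

Call an epoch *complete* if its counter reaches $\theta$. Consider the start of any round. Let $E$ be the number of complete epochs so far. Let $\bar L$ be the largest value of $L$ at the start of this or an earlier round.

Initially, $\Psi\le md\ln(2\rho)$. By Lemma 1(b), the updates in a complete epoch lower $\Psi$ by at least $\theta/2$ in total. The updates in any other epoch have a nonpositive total effect. At most $md$ dimensions are ever removed, so Lemma 5 gives
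$$
\Psi\le md\ln(2\rho)+md\big(5d+\ln(d\bar L/s)\big)-E\theta/2.
$$
Put $\Xi=7d+\ln(2\rho d^2/s^2)$. Together with (11), this gives
$$
L+E\theta/2\le md\,(\Xi+2\ln\bar L). \tag{13}
$$
Apply (13) at the round where $\bar L$ is attained, and use $\ln\bar L\le\sqrt{\bar L}$. This shows that $\bar L\le(md(\Xi+2))^2$. Substituting into (13),
$$
E=O\big(md^2(\Xi+\ln m)\big).
$$

Every round that does not return completes an epoch, so the algorithm stops within this many rounds. There are at most $m+E+md$ refreshes, each with at most $2d+1$ queries, and $m$ further initial queries. Substituting $s$ and $\rho$ proves (a). ∎

## V. Lower bound

In this section, $\mathcal A$ consists of all integer vectors with entries at most $B$ in absolute value.

**Theorem 3 (A lower bound for randomized methods).** Let $m\ge2$, $d\ge1$, $n\ge3d$ and $B\ge256$ be integers, and let $0<\epsilon\le1/4$. There are a polytope $X\subset[-1,1]^n$ and matrices $A_i$ with the following property. Suppose a randomized method makes at most $N$ queries. Suppose also that, for all $C^\infty$ losses satisfying Assumption 1, it returns a point within $\epsilon$ of $X^*$ with probability at least $3/4$. Then, for an absolute constant $c>0$,
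$$
N\ge c\,md\big(\ln(1/\epsilon)+n\ln(nB)\big).
$$
In the hard instances $X^*$ is a single point, so the bound also applies to locating $x_h^*$, for any $h$.

We hide the minimizer at the end of a path in a binary tree, and split each turn of the path among the agents.

Let $T$ be a multiple of $d$, and put $r_t=\frac1216^{-\lfloor t/d\rfloor}$. The nodes are the binary words of length at most $T$. The root has center $0\in\mathbb R^d$. A node $v$ of depth $t<T$ has children $v\sigma$, $\sigma\in\{0,1\}$, with centers
$$
c_{v\sigma}=c_v+\sigma r_te_j,\qquad j=(t\bmod d)+1.
$$
Let $\mathcal K$ be the cone generated by $\{aa^T:a\in\mathbb Z^d,\ \|a\|_\infty\le256\}$.

**Lemma 6 (Convex functions on a tree).** Let $0<\omega\le r_T$. There are vectors $p_{v,\sigma}\in\mathbb R^d$ such that the following holds for every $M>0$. To each family $z=(z_v)$ of vectors of norm at most $M$, one can assign a $C^\infty$ function $\varphi_z$ on $\mathbb R^d$ with these properties.

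- (a) $\nabla^2\varphi_z\in\mathcal K$ everywhere.
- (b) Each $\xi\in\mathbb R^d$ determines a path from the root to a leaf, such that $\varphi_z$ near $\xi$ depends only on the vectors $z_v$ along that path.
- (c) Assign a bit $\sigma_v$ to every node, and let $v^*$ be the leaf reached by following these bits. If $z^1_v,\dots,z^k_v$ have average $p_{v,\sigma_v}$ for every $v$, then $\sum_l\varphi_{z^l}$ has the unique minimizer $c_{v^*}+\sigma_{v^*}\omega e_1$.

*Proof.* Call the points $c_v+\sigma\omega e_1$, for leaves $v$, the *targets*.

Let $\mathcal A_j=\{256e_j+b:b\in\mathbb Z^d,\ b_j=0,\ \|b\|_1\le2\}$. The matrices $aa^T$, $a\in\mathcal A_j$, span the symmetric matrices. Indeed, a polynomial of degree at most two in $b$ that vanishes at $0$, at all $\pm e_l$ and at all $e_l+e_{l'}$ is zero. Hence any combination of these matrices with all coefficients positive lies in the interior of $\mathcal K$.

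Choose a smooth convex function $\psi$ such that $\psi''$ vanishes exactly at the points within distance $1/10$ of $\{0,1\}$. Choose a smooth function $\chi$ that equals $1$ on $[-\frac18,\frac18]$ and $0$ outside $(-\frac14,\frac14)$.

*The function at a node.* For an internal node $v$ of depth $t$ and coordinate $j$, put
$$
\tau_v(\xi)=\frac{e_j^T(\xi-c_v)}{r_t},\qquad H_v(\xi)=\sum_{a\in\mathcal A_j}\psi\Big(\frac{a^T(\xi-c_v)}{256r_t}\Big).
$$
For any node, let $\mathcal B_v$ be the box centered at $c_v$ with half-width $r_t/8$ in coordinates $l<j$ and $2r_t$ in the others. The root box is $[-1,1]^d$, and
$$
\mathcal B_{v\sigma}=\mathcal B_v\cap\{|\tau_v-\sigma|\le\tfrac18\}.
$$
On $\mathcal B_v$, each argument of $\psi$ differs from $\tau_v$ by at most $1/64$. This has two consequences.

First, $\nabla^2H_v$ lies in the interior of $\mathcal K$ on the compact set
$$
\mathcal T_v=\{\xi\in\mathcal B_v:\tfrac18\le\operatorname{dist}(\tau_v(\xi),\{0,1\})\le\tfrac14\},
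$$
because $\frac18-\frac1{64}>\frac1{10}$.

Second, summing the later steps in each coordinate shows that every target below $v\sigma$ lies in $\mathcal B_v$ and has $|\tau_v-\sigma|\le\frac1{15}$. Since $\frac1{15}+\frac1{64}<\frac1{10}$, the function $H_v$ is affine near all these targets, with a common gradient. We take this gradient as $p_{v,\sigma}$.

For a leaf, put $H_v(\xi)=\frac12\|\xi-c_v\|^2$ and $p_{v,\sigma}=\sigma\omega e_1$.

*The recursion.* Starting from the leaves, define
$$
F_v(\xi)=H_v(\xi)-z_v^T\xi+\eta_t\sum_{\sigma=0}^1\chi(\tau_v(\xi)-\sigma)F_{v\sigma}(\xi),
$$
where the sum is absent at leaves. We choose $\eta_t>0$ so that $\nabla^2F_v\in\mathcal K$ on $\mathcal B_v$.

On $\mathcal B_{v\sigma}$, the Hessian is $\nabla^2H_v+\eta_t\nabla^2F_{v\sigma}$, which lies in $\mathcal K$ by induction. On $\mathcal T_v$, a small enough $\eta_t$ works by compactness, uniformly over all $z$ bounded by $M$ and all nodes of depth $t$. Elsewhere on $\mathcal B_v$, the Hessian equals $\nabla^2H_v\in\mathcal K$.

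*Extension to $\mathbb R^d$.* Let $\psi_0$ be smooth, zero on $[-0.6,0.6]$, and with $\psi_0''>0$ elsewhere. Let $\chi_0$ be smooth, equal to $1$ on $[-0.7,0.7]^d$ and to $0$ outside $[-1,1]^d$. Put
$$
\varphi_z(\xi)=\sum_{j=1}^d\sum_{a\in\mathcal A_j}\psi_0(a^T\xi/256)+\eta\,\chi_0(\xi)F_{\rm root}(\xi).
$$
When $0.7\le\|\xi\|_\infty\le1$, a coordinate $j$ of largest modulus has $|a^T\xi|/256>0.6$ for all $a\in\mathcal A_j$. So the Hessian of the double sum is interior to $\mathcal K$ there, and (a) holds for small $\eta>0$.

For (b), go from $v$ to $v1$ if $\tau_v(\xi)>1/2$, and to $v0$ otherwise. The cutoff of the other child vanishes near $\xi$.

For (c), let $\xi^*$ be the stated target. It lies in $[0,8/15]^d$, so near $\xi^*$ the double sum vanishes and $\chi_0=1$. Near $\xi^*$, the cutoffs along the path to $v^*$ also equal one, and those of their siblings vanish. Thus $\sum_l\varphi_{z^l}$ is locally a positive combination of the functions $H_v(\xi)-p_{v,\sigma_v}^T\xi$ along that path. The terms of internal nodes are locally constant. The leaf term is $\frac12\|\xi-\xi^*\|^2$ plus a constant. Convexity proves (c). ∎

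*Proof of Theorem 3.*

*The polytope.* Write $x=(\xi,\xi',w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^q$, where $q=n-2d\ge n/3$. For an invertible integer matrix $U$ with entries at most $B$ in absolute value, and an index $l$, let
$$
X=\{x\in[-1,1]^n:Uw=B(\xi_1-\xi_1')e_l\},\qquad \Gamma=B\|U^{-1}e_l\|_\infty.
$$
The equations $w_1=B(\xi_1-\xi_1')$ and $w_{k+1}=Bw_k$ give $\Gamma=B^q$. Alon and Vu [2] proved that there are invertible $q\times q$ zero-one matrices whose inverse has an entry of modulus $q^{(1/2+o(1))q}$. Taking the better of the two choices, we have $\Gamma\ge256$ and $\ln\Gamma\ge c'n\ln(nB)$ for an absolute $c'>0$. Set
$$
\omega=4\epsilon/\Gamma,\qquad T=d\big\lfloor\log_{16}(\Gamma/(8\epsilon))\big\rfloor.
$$
Then $\omega\le r_T$.

*The random instance.* Split the agents into two groups, each of size at least $m/3$. Agents in the first group have $A_ix=\xi$, and those in the second have $A_ix=\xi'$.

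Draw independent fair bits $\sigma_v$ at all nodes. For the first group, put $p_v=p_{v,\sigma_v}$. For the second, use the same vectors at internal nodes and $p_v=p_{v,0}$ at leaves. Number each group cyclically, and give agent $i$ the loss $\varphi_{z^i}$ with
$$
z_v^i=p_v+\zeta_v^i-\zeta_v^{i+1}.
$$
Here the $\zeta_v^i$ are independent and uniform on $[-M_0,M_0]^d$. Given $M_0$, choose $M$ in Lemma 6 large enough to bound all vectors $z_v^i$ that occur below.

By (2) and Lemma 6(a), Assumption 1 holds. Within each group, the $z_v^i$ have average $p_v$. By Lemma 6(c), $X^*$ is a single point, with
$$
\xi=c_{v^*}+\sigma_{v^*}\omega e_1,\qquad \xi'=c_{v^*},\qquad \|w\|_\infty=4\epsilon\,\sigma_{v^*}.
$$
A successful output therefore determines $\sigma_{v^*}$.

*Two agents hold nearly all the information.* In each group, select an agent with the smallest expected number of queries. Together these two receive at most $3N/m$ queries in expectation.

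Rotate the numbering in each group so that its selected agent is last, and put $\tilde\zeta_v^i=\zeta_v^i-i\,p_v$. Every unselected agent then has
$$
z_v^i=\tilde\zeta_v^i-\tilde\zeta_v^{i+1}.
$$
The vector of a selected agent at $v$ is determined by $\tilde\zeta$ and $\sigma_v$.

The shifts $i\,p_v$ do not depend on $M_0$. Hence the law of $(\sigma,\tilde\zeta)$ is within total variation distance $\beta$ of the law in which $\tilde\zeta$ is uniform and independent of $\sigma$, where $\beta\to0$ as $M_0\to\infty$. We work under this product law. The success probability is then at least $3/4-\beta$, and the selected agents receive at most $3N/m+\beta N$ queries in expectation.

*Guessing the path.* Give $\tilde\zeta$ to the method. Whenever it queries a selected agent, also reveal all bits on the path from Lemma 6(b). This information determines every answer, and the unrevealed bits remain independent and fair.

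The revealed nodes on the true path to $v^*$ form an initial segment. A query extends this segment by at least $k$ nodes only if $k-1$ fresh bits agree with the path of the query. Its expected extension is therefore at most $2$.

The true path has $T+1$ nodes. By Markov's inequality, $\sigma_{v^*}$ is revealed with probability at most $2(3N/m+\beta N)/(T+1)$. If it is not revealed, the method succeeds with conditional probability at most $1/2$. Thus
$$
\frac34-\beta\le\frac12+\frac{3N/m+\beta N}{T+1}.
$$
Letting $M_0\to\infty$ gives $N\ge m(T+1)/12$. Since $\Gamma/(8\epsilon)\ge128$, we have $T\ge\frac d2\log_{16}(\Gamma/(8\epsilon))$, and the theorem follows. ∎

## VI. Concluding remarks

Fix $d$ and let $R=1$. In the parameter range of Theorem 3, with $m\le(nB)^n/\epsilon$, solving $(P_f^h)$ to the absolute accuracy of Theorem 2(b) under Assumption 1 takes
$$
\Theta\big(m(\ln(1/\epsilon)+n\ln(nB))\big)
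$$
queries, with or without randomization. The same order holds for locating the minimum-norm solution. So selecting a minimizer costs no more, in order, than locating an arbitrary one, and no growth condition on the losses is needed.

These results concern information. Algorithm 1 uses exact answers and a coordinator that solves explicit convex programs, so it is not a low-memory replacement for IR-IG. The gap between $d$ and $d^3$ for components of growing rank remains open.

## References

[1] M. Amini and F. Yousefian, An iterative regularized incremental projected subgradient method for a class of bilevel optimization problems, arXiv:1809.10050, 2018.

[2] N. Alon and V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A, 79 (1997), 133–160.

[3] S. Arora, E. Hazan, and S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory of Computing, 8 (2012), 121–164.

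[4] D. P. Bertsekas and H. Yu, A unifying polyhedral approximation framework for convex optimization, SIAM J. Optim., 21 (2011), 333–360.

[5] G. Braun, C. Guzmán, and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Trans. Inform. Theory, 63 (2017), 4709–4724.

[6] P. Chen, X. Shi, R. Jiang, and J. Wang, Penalty-based methods for simple bilevel optimization under Hölderian error bounds, arXiv:2402.02155, 2024.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811, 2022.

[8] M. P. Friedlander and P. Tseng, Exact regularization of convex programs, SIAM J. Optim., 18 (2007), 1326–1350.

[9] M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[10] D. S. Hochbaum and J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM, 37 (1990), 843–862.

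[11] H. Jiang, Minimizing convex functions with rational minimizers, J. ACM, 70 (2023).

[12] H. D. Kaushik and F. Yousefian, A method with convergence rates for optimization problems with variational inequality constraints, SIAM J. Optim., 31 (2021), 2171–2198.

[13] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms, 30 (2007), 307–358.

[14] K. Murota, H. Saito, and R. Weismantel, Optimality criterion for a class of nonlinear integer programs, Oper. Res. Lett., 32 (2004), 468–472.

[15] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged), 34 (1973), 335–343.

[17] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[18] W. Song, X. Shi, and R. Jiang, Sharp regularization bounds for simple bilevel optimization: a value function approach, arXiv:2612.28016, 2026.

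[19] H. Zhang, L. Chen, J. Xu, and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530, 2024.

[20] J. M. Phillips, E. Verbin, and Q. Zhang, Lower bounds for number-in-hand multiparty communication complexity, made easy, Proc. ACM-SIAM SODA, 2012.
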